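# How slowly entropic regularization converges to a Wasserstein cubic spline

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove lower bounds on the error caused by adding an entropy term of weight $\varepsilon$ to the multimarginal problem that defines cubic splines on the Wasserstein space. In every dimension $d$, we construct three smooth positive densities on $\mathbb R^d$ whose optimal plan is unique and induced by diffeomorphisms, while the regularized plan lies at distance $\varepsilon^{2^{-d-1}+o(1)}$ from it. This exponent is the worst possible for three equally spaced snapshots of a Lipschitz shear flow. For $d\ge3$, the error on the interpolated densities is at least $\varepsilon^{2^{1-d}+o(1)}$. For any number $n\geq 3$ of marginals, we also give Gaussian data for which the error on the plan has exact order $\varepsilon^{1/(4d)}$.

## 1. Introduction

We show that the entropic approximation of Wasserstein splines can converge with a Hölder exponent that is exponentially small in the dimension. This happens even when the data are smooth, the solution is unique, and its particles follow straight lines without meeting. In our example, reaching an accuracy $\theta\to0$ on the plan requires
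$$\varepsilon=\theta^{\,2^{d+1}+o(1)},$$
that is, roughly $\theta^8$ in the plane and $\theta^{16}$ in space.

These splines were introduced by Benamou, Gallouët and Vialard [1] and by Chen, Conforti and Georgiou [4]. The authors of [1] compute them with the Sinkhorn algorithm. They observe a strong artificial diffusion, and find $\varepsilon$ harder to tune than for the quadratic cost. The quadratic case with two marginals is now well understood [3, 8]. Under entropy and moment assumptions, if the Monge map is Lipschitz, the error on the plan has order $\sqrt\varepsilon$ in every dimension [8]. For the multimarginal barycentric cost, Han and Zhu [6] obtain stability exponents that are also independent of the dimension.

With three marginals, the spline cost is a rescaled repulsive harmonic cost, for which Monge solutions need not exist [1, 5]. For bounded, compactly supported densities, the estimates of Nenna and Pegon [10] place the coefficient of $\varepsilon\log(1/\varepsilon)$ in the regularized value between $d/2$ and $d$. Nenna, Pass, Pegon and Tocquec [9] analyse this cost more finely, under a convolution condition on the marginals which provides a diffuse optimal plan. We consider the opposite situation of a unique deterministic plan.

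Section 2 fixes the notation. In Section 3 we prove an upper bound for data generated by shear flows, and in Section 4 we show that its exponent is attained. Section 5 deals with Gaussian data and can be read directly after Section 2. The two longer proofs are in the appendices.

We know of no earlier convergence rate for the regularized plans of the spline problem. Three ideas are borrowed: the block approximation of [2], the use of entropy to bound a distance from below [8], and the loss of one square root per step, familiar from Sturm's error bounds for linear matrix inequalities [11]. The main work is to realize all $d$ losses with three exactly prescribed smooth marginals.

## 2. Cubic splines and their entropic regularization

Fix times $t_1<\dots<t_n$ with $n\ge3$. The *cubic interpolant* of $x_1,\dots,x_n\in\mathbb R^d$ is the curve minimizing $\int_{t_1}^{t_n}|\ddot x|^2dt$ subject to $x(t_i)=x_i$. It depends linearly on the points, and it is $C^2$ and piecewise cubic with $\ddot x(t_1)=\ddot x(t_n)=0$. The minimal value $c(x_1,\dots,x_n)$ is a quadratic form, which vanishes exactly when $x_i$ is an affine function of $t_i$.

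**Definition 1 (Spline problem and regularized problem).** Let $\rho_1,\dots,\rho_n$ be probability measures with finite second moments. Over plans $\pi$ with these marginals, set
$$(K)=\min_\pi\int c\,d\pi,\qquad (K_\varepsilon)=\min_\pi\int c\,d\pi+\varepsilon\,\mathrm{KL}(\pi\,|\,\rho_1\otimes\dots\otimes\rho_n).$$
The second problem has a unique minimizer $\pi_\varepsilon$, by compactness and strict convexity. We denote by $\rho^\varepsilon(t)$ the law, under $\pi_\varepsilon$, of the cubic interpolant at time $t$. When $(K)$ has a unique minimizer, we call it $\pi_0$ and write $\rho(t)$ for its curve.

We write $h$ for differential entropy, $H$ for discrete entropy, and $\|\cdot\|$ for the $L^2$ norm of a random variable. Upper indices denote coordinates. Constants $C$ may depend on the data, including $d$, but not on the small parameters. The notation $\asymp$ means comparable up to such constants.

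For marginals of finite entropy, the relative entropy above equals $\sum_i h(\rho_i)-h(\pi)$. Thus $(K_\varepsilon)$ is the continuous counterpart of the discrete regularization used in [1]. We will use the subadditivity of $h$ and the bound $h(Y)\le\log\|Y\|+C$ for a real random variable $Y$.

## 3. Splines generated by a shear flow

In Sections 3 and 4 there are three times $-1,0,1$, which also serve as indices. The cost is $c=\frac32|\Delta x|^2$, where $\Delta x=x_{-1}-2x_0+x_1$.

**Definition 2 (Shear data).** A *shear* is a Lipschitz field $v=(v_1,\dots,v_d)$ on $\mathbb R^d$ such that $v_1=0$ and $v_k$ depends only on $x^1,\dots,x^{k-1}$. The maps $\varphi_t=\mathrm{Id}+tv$ are bi-Lipschitz and preserve volume. Given $\rho_0$ with finite second moment, the associated data are $\rho_i=(\varphi_i)_*\rho_0$ for $i=-1,0,1$.

The plan $\pi_0=(\varphi_{-1},\mathrm{Id},\varphi_1)_*\rho_0$ has zero cost. If $(X_{-1},X_0,X_1)$ is distributed according to any admissible plan $\pi$, the three *labels* $\xi_i=\varphi_i^{-1}(X_i)$ all have law $\rho_0$. We put
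$$A=\|\Delta X\|,\qquad w_k=\|\xi^k_1-\xi^k_{-1}\|.$$

**Proposition 1.** *For shear data and every admissible plan with $A\le1$,*
$$w_k\le CA^{2^{-k}},\qquad C^{-1}w_d\le W_2(\pi,\pi_0)\le CA^{2^{-d}}.$$
*In particular, $\pi_0$ is the unique minimizer of $(K)$.*

*Proof.* The labels have equal second moments, so
$$w_k^2=4\|\xi_0^k\|^2-\|2\xi_0^k+\Delta\xi^k\|^2\le4\|\xi_0^k\|\,\|\Delta\xi^k\|.$$
Since $\Delta\xi=\Delta X-v(\xi_1)+v(\xi_{-1})$, this gives
$$w_k^2\le C\big(A+\|v_k(\xi_1)-v_k(\xi_{-1})\|\big)\le C'(A+w_1+\dots+w_{k-1}).\tag{3.1}$$
The bound on $w_k$ follows by induction. Coupling $(X_i)$ with $(\varphi_i(\xi_0))$ and using $2(\xi_{\pm1}-\xi_0)=\Delta\xi\pm(\xi_1-\xi_{-1})$ gives the upper bound on $W_2$. For the lower bound, $\xi_1^d-\xi_{-1}^d$ is a Lipschitz function of $(X_i)$ which vanishes on the support of $\pi_0$. ∎

For $\delta\in(0,1)$, put $L=\log(1/\delta)$ and let $[x]$ be the cell of the grid of mesh $\delta$ containing $x$. The next lemma is the block approximation of [2].

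**Lemma 2.** *Given an admissible plan for shear data, with labels $\xi_i$, there is another admissible plan whose cost is at most $C(A+\delta)^2$ and whose relative entropy is at most*
$$3dL+C-H([\xi_{-1}],[\xi_0],[\xi_1]).$$

*Proof.* Given the three cells, draw new labels independently from $\rho_0$ conditioned on these cells. Each label keeps its law and moves by at most $\sqrt d\,\delta$, which bounds the cost. Relative entropy is unchanged by the bijections $\varphi_i$, and equals $3H([\xi_0])-H([\xi_{-1}],[\xi_0],[\xi_1])$. Finally, a uniform point of the random cell $[\xi_0]$ has bounded second moment and entropy $H([\xi_0])-dL$. Hence $H([\xi_0])\le dL+C$. ∎

**Corollary 3.** *For shear data and small $\varepsilon$, we have $W_2(\pi_\varepsilon,\pi_0)\le C\big(\varepsilon\log\frac1\varepsilon\big)^{2^{-d-1}}$.*

*Proof.* Lemma 2, applied to $\pi_0$ with $\delta=\sqrt\varepsilon$, gives $\int c\,d\pi_\varepsilon\le(K_\varepsilon)\le C\varepsilon L$. Now apply Proposition 1. ∎

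## 4. A hierarchy of square roots

### 4.1. The example

Consider the probability density
$$\gamma(z)=\frac1{4\pi}\int_{-\pi}^{\pi}\frac{du}{\cosh^2(z-u)}.$$
It is the convolution of $\frac12\cosh^{-2}$ with the uniform law on $[-\pi,\pi]$. Hence, for every $j\ge0$,
$$\gamma(z)\asymp e^{-2|z|},\qquad|\gamma^{(j)}|\le C_j\gamma,\qquad\int\gamma^{(j)}(z)\cos z\,dz=0.\tag{4.1}$$
Define
$$\chi_1=1,\qquad g_k(x)=\chi_k(x)\sin^2x^k,\qquad\chi_{k+1}=e^{-1/g_k},$$
with $e^{-1/0}=0$. Each $\chi_k$ is smooth, periodic, $[0,1]$-valued and positive almost everywhere. It depends only on $x^1,\dots,x^{k-1}$. Fix any $\lambda\in(0,1]$ and take
$$\rho_0=\gamma^{\otimes d},\qquad v_1=0,\qquad v_{k+1}(x)=\lambda\,\chi_k(x)\cos x^k\quad(1\le k<d).\tag{4.2}$$
The three marginals are smooth and positive, with exponential tails. By Proposition 1 the optimal plan is unique, and it is induced by the diffeomorphisms $\varphi_{\pm1}$.

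**Theorem 4.** *For the data (4.2), in any fixed dimension $d\geq1$, the following hold as $\varepsilon\to0$.*

1. *The plans satisfy $W_2(\pi_\varepsilon,\pi_0)=\varepsilon^{2^{-d-1}+o(1)}$.*
2. *The values satisfy $(K)=0$ and $(K_\varepsilon)=\frac12\big(d+1-2^{-d}+o(1)\big)\,\varepsilon\log\frac1\varepsilon$.*
3. *If $d\ge3$, the curves satisfy $\max_{t=\pm1/2}W_2(\rho^\varepsilon(t),\rho(t))\ge\varepsilon^{2^{1-d}+o(1)}$.*

### 4.2. Almost optimal plans

We first describe the mechanism informally. A velocity fluctuation of size $s$ in coordinate $k$ gives the label $\xi^{k+1}$ a second difference of size $s$, at no cost. If this second difference is negatively correlated with $\xi^{k+1}$, it allows a fluctuation of size $\sqrt s$ in coordinate $k+1$, as (3.1) suggests. The correlation also creates a drift in coordinate $k+1$, which could obstruct the next step. The last identity in (4.1) makes this drift invisible, on average, to $v_{k+2}$.

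**Proposition 5.** *For the data (4.2) and small $\delta$, there is an admissible plan with $A\le C\delta$ and*
$$H([\xi_{-1}],[\xi_0],[\xi_1])\ge\big(2d-1+2^{-d}-o(1)\big)L.$$

The construction is given in Appendix A.

### 4.3. The regularized plan

*Proof of Theorem 4, parts 1 and 2.* Take $\delta=\sqrt\varepsilon$. Proposition 5 and Lemma 2 give
$$(K_\varepsilon)\le\big(d+1-2^{-d}+o(1)\big)\varepsilon L.\tag{4.3}$$
From now on $A$ and $w_k$ refer to $\pi_\varepsilon$. By (4.3), $A\le C\delta\sqrt L$. With Proposition 1, this yields
$$\log\frac1A\ge(1-o(1))L,\qquad\log\frac1{w_k}\ge(2^{-k}-o(1))L.\tag{4.4}$$

The map $(\xi_{-1},\xi_0,\xi_1)\mapsto(\xi_0,\xi_1-\xi_{-1},\Delta X)$ is block triangular in the coordinate index, with constant invertible diagonal blocks. It is therefore a diffeomorphism with constant Jacobian. The maps $\varphi_i$ preserve volume, so subadditivity gives
$$h(\pi_\varepsilon)\le C+d\log A+\sum_k\log w_k.$$
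Since $c\geq0$, it follows that
$$\frac{(K_\varepsilon)}\varepsilon\ge d\log\frac1A+\sum_{k=1}^d\log\frac1{w_k}-C.$$
Inserting (4.4) gives exactly the coefficient in (4.3). This proves part 2, and shows that each inequality in (4.4) is an equality up to $o(L)$. In particular,
$$w_k=\delta^{2^{-k}+o(1)}\qquad(1\le k\le d).\tag{4.5}$$
Part 1 now follows from Proposition 1. ∎

Part 3 is proved in Appendix B.

**Remark 1 (Stability).** The unregularized problem is itself badly conditioned. Under $\pi_\varepsilon$, replace $X_0$ by $(X_{-1}+X_1)/2$. The middle marginal moves by at most $\delta^{1-o(1)}$ in $W_2$, and the other two do not move. The new plan has zero cost, so it is optimal for the new data. Yet its distance to $\pi_0$ is at least $w_d/C=\delta^{2^{-d}+o(1)}$. At the data (4.2), no Hölder stability estimate for optimal plans can therefore have an exponent above $2^{-d}$.

## 5. The Gaussian case

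A weaker loss already occurs for Gaussians, and it persists for any number of marginals.

**Theorem 6.** *Let $d\ge1$, $n\ge3$ and $t_1<\dots<t_n$. There are nondegenerate centered Gaussian marginals for which $(K)$ has a unique minimizer, induced by invertible linear maps, and*
$$W_2(\pi_\varepsilon,\pi_0)\asymp\varepsilon^{1/(4d)}\qquad(\varepsilon\to0).$$
*If $n$ is even and $d\ge2$, they can be chosen so that also*
$$\sup_{t_1\le t\le t_n}W_2(\rho^\varepsilon(t),\rho(t))\asymp\varepsilon^{1/(2d)}.$$

The root of order $2d$ in the proof is akin to the classical sensitivity of Jordan blocks in the theory of Riccati equations [7]. Our argument is direct.

*Proof.* **The data.** Let $Q$ be the matrix of the scalar spline cost, and let $T=\operatorname{diag}(t_i)$. The kernel of $Q$ is spanned by $\mathbf 1$ and $T\mathbf 1$, so the antisymmetric matrix $QT-TQ$ annihilates $\mathbf 1$.

If $n$ is even, the kernel of $QT-TQ$ contains a second independent vector $\beta$. This vector is not affine in $t_i$, because $(QT-TQ)T\mathbf 1=QT^2\mathbf 1\ne0$. We then put $a=\mathbf 1+\theta\beta$ with $\theta>0$ small. For the first assertion alone, $a=\mathbf 1$ can be used for any $n$.

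Let $\Phi=\operatorname{diag}((Qa)_i/a_i)$. The matrix $Q-\Phi$ annihilates $a$ and $Ta$, and its other $n-2$ eigenvalues are positive by continuity. Change variables by $x_i^d=a_iy_i^d$ and $x_i^k=y_i^k$ for $k<d$. Up to terms fixed by the marginals, the cost becomes a nonnegative quadratic form $\tilde c(y)$ which vanishes exactly on affine sequences.

Let $N$ be the shift matrix, whose nonzero entries are $N_{k,k-1}=1$. We prescribe
$$y_i\sim\mathcal N(0,\Sigma(t_i)),\qquad\Sigma(t)=(I+tN)(I+tN)^{\mathsf T}.$$
The plan $\pi_0$ given by $y_i=(I+t_iN)X$, with $X\sim\mathcal N(0,I)$, has $\tilde c=0$.

**Upper bounds.** Take any plan with $A^2:=\mathbb E\tilde c\le1$. By least squares, write $y_i=X+t_iV+e_i$ with $\|e\|\le CA$, and set $W=V-NX$. The second moment matrix of $X+tV$ is quadratic in $t$, and it equals $\Sigma(t)+O(A)$ at three times. Hence its coefficients are within $O(A)$ of those of $\Sigma$.

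The last coordinate of $(I+tN)^{-1}(X+tV)$ is
$$\zeta(t)=X^d+\sum_{j=1}^d(-1)^{j-1}t^jW^{d+1-j}.$$
By the preceding observation, $\|\zeta(t)\|^2-1$ is a polynomial of degree at most $2d$ with coefficients $O(A)$. Thus $\|\zeta(t)\|\le C$ for $|t|\le A^{-1/(2d)}$. Lagrange interpolation on this interval gives
$$\|W^{d+1-j}\|\le CA^{j/(2d)}\qquad(1\le j\le d).\tag{5.1}$$
The case $A=0$ proves uniqueness. Since $W$ is linear in $y$ and vanishes on the support of $\pi_0$, and by coupling through $y_1$, we have
$$C^{-1}\|W\|\le W_2(\pi,\pi_0)\le C(A+\|W\|).$$
In the linear coordinates $(X,W,e)$, subadditivity gives
$$h(\pi)\le C+(n-2)d\log A+\sum_k\log\|W^k\|\le C'+\kappa\log A,\tag{5.2}$$
where $\kappa=(n-2)d+\frac{d+1}4$.

**A competitor.** Let $\delta=\sqrt\varepsilon$ and $r=\delta^{1/(2d)}$. Put $b_k=\theta'2^{k^2}r^{2(d+1-k)}$ for $1\le k\le d$, where $\theta'>0$ is a small constant, and $b_{d+1}=0$. Let $\Omega$ be the tridiagonal antisymmetric matrix with $\Omega_{k-1,k}=b_k$, and set
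$$R=\operatorname{diag}(2b_1,0,\dots,0)-\Omega N^{\mathsf T}-N\Omega^{\mathsf T}.$$
The nonzero entries of $R$ are $R_{kk}=2b_k$ and, for $1<k<d$,
$$R_{k-1,k+1}=R_{k+1,k-1}=-b_k=-\tfrac12\sqrt{b_{k-1}b_{k+1}}.$$
After scaling by $\operatorname{diag}(b_k)^{-1/2}$, diagonal dominance gives $R\succeq\operatorname{diag}(b_k)$. For $\theta'$ small, uniformly in $r\le1$, we also have
$$\Omega\Omega^{\mathsf T}\preceq2\operatorname{diag}(b_k^2+b_{k+1}^2)\preceq\tfrac12\operatorname{diag}(b_k).$$

Take independent $X\sim\mathcal N(0,I)$ and $U\sim\mathcal N(0,R-\Omega\Omega^{\mathsf T})$, and let $V=(N+\Omega)X+U$. The covariance of $X+tV$ is
$$\Sigma(t)+t^2\operatorname{diag}(2b_1,0,\dots,0)=\Sigma(t)+O(\delta).$$
Add independent $\mathcal N(0,\delta^2I)$ noise to each $X+t_iV$, and restore the marginals by linear maps $I+O(\delta)$. The resulting plan has $\mathbb E\tilde c\le C\delta^2$. Its entropy is at least
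$$(n-2)d\log\delta+\tfrac12\sum_{k=1}^d\log b_k-C\ge\kappa\log\delta-C'.$$

**Comparison.** By minimality, $\pi_\varepsilon$ satisfies $A^2/\delta^2-h(\pi_\varepsilon)\le C-\kappa\log\delta$. Since $h(\pi_\varepsilon)\le C$, we have $A\le1$ for small $\varepsilon$. Then (5.2) gives
$$(A/\delta)^2-\kappa\log(A/\delta)\le C,$$
so $A\asymp\delta$. We also have $h(\pi_\varepsilon)\ge\kappa\log\delta-C$. By (5.2), every bound in (5.1) is then attained up to a constant:
$$\|W^{d+1-j}\|\asymp r^j.$$
As $r=\varepsilon^{1/(4d)}$, the first assertion follows.

**The curve.** Let $n$ be even and $d\ge2$, so that $\delta=o(r^2)$. The plan $\pi_\varepsilon$ is Gaussian, since Gaussians maximize entropy at fixed covariance. Under $\pi_\varepsilon$,
$$\mathbb EXX^{\mathsf T}=I+O(\delta),\qquad\mathbb EVV^{\mathsf T}=NN^{\mathsf T}+O(\delta),\qquad\mathbb EVX^{\mathsf T}=N+\Gamma+O(\delta),$$
where $\Gamma=\mathbb EWX^{\mathsf T}$ satisfies $\Gamma+\Gamma^{\mathsf T}=O(\delta)$. The first $d-1$ rows of $\Gamma$ are $O(r^2)$, hence $\Gamma=O(r^2)$. The coefficient of $t^2$ in $\|\zeta(t)\|^2$ gives
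$$2\Gamma_{d-1,d}=\|W^d\|^2+O(\delta)\asymp r^2.$$

Let $a(t)$ and $\hat a(t)$ be the scalar interpolants of $a$ and $Ta$. Up to $O(\delta)$ in $L^2$, the interpolant of $(x_i)$ has coordinates $X^k+tV^k$ for $k<d$, and last coordinate $a(t)X^d+\hat a(t)V^d$. The covariances of $\rho^\varepsilon(t)$ and $\rho(t)$ therefore differ by $O(r^2)$, and their $(d-1,d)$ entries differ by
$$\big(t\,a(t)-\hat a(t)\big)\Gamma_{d-1,d}+O(\delta).$$
If $t\,a(t)\equiv\hat a(t)$, then $a(t)$ is piecewise quadratic. Being $C^2$ with $a''(t_1)=0$, it is then affine, which contradicts the choice of $\beta$.

Finally, $a(t)>0$ for $\theta$ small, so each $\rho(t)$ is nondegenerate. On compact sets of positive definite covariances, $W_2$ between centered Gaussians is comparable to the distance between the covariances. The second assertion follows. ∎

**Remark 2.** The two-dimensional entropic experiment in [1] interpolates four translates of one Gaussian. For such data the means decouple, and the continuous problem splits along the principal axes into rescaled copies of the case $d=1$, $a=\mathbf 1$. The error on the plan is thus of order $\varepsilon^{1/4}$, against $\varepsilon^{1/2}$ for the quadratic cost. This is consistent with the diffusion observed there.

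## 6. Perspectives

Smoothness of the data and existence of a unique smooth Monge solution do not guarantee a dimension-free rate for entropic splines. Our results are worst-case statements, for marginals of full support on $\mathbb R^d$.

Two questions remain open. The exponentially small exponent is proved only for three marginals, and we do not know the worst exponent for $n\ge4$. The upper bound of Corollary 3 is restricted to shear data, and we do not know whether every smooth positive example with a unique smooth Monge solution has some Hölder rate.

## Appendix A. Proof of Proposition 5

We construct the labels one coordinate at a time. For a function $f$, the notation $f=O(u)\gamma$ means that $|f^{(j)}|\le C_j\,u\,\gamma$ for all $j\ge0$.

### A.1. Three marginals on the line

If $Z$ has density $f-\sigma^2f''$ and $\tau$ is an independent standard exponential variable, then
$$Z\pm\sigma\tau\quad\text{has density}\quad f\mp\sigma f'.\tag{A.1}$$
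This is immediate by Fourier transform, and it holds equally for signed densities.

**Lemma 7.** *Let $\eta>0$ be small enough. Let $r>0$, $a$, and $m_i,\ell_i$ $(i=-1,0,1)$ be real numbers of modulus at most $\eta^2$. Put $\mu=|m_1-m_{-1}|+|\ell_1-\ell_{-1}|$, and assume that*
$$\Delta m=2a,\qquad\Delta\ell=2(m_0a+r),\tag{A.2}$$
$$a^2+|\ell_0a|\le\eta^2r,\qquad\mu^2\le\eta^4r.\tag{A.3}$$
*Set $\sigma=\sqrt{r/(1-\eta)}$. Then there is a random pair $(Z,S)\in\mathbb R\times\{-1,0,1\}$ such that, for an independent standard exponential $\tau$, the variables*
$$Y_0=Z-a,\qquad Y_{\pm1}=Z\pm\sigma S\tau$$
*have densities $q_i=\gamma-m_i\gamma'+\ell_i\gamma''$. The joint density $p_S(z)$ of $(Z,S)$ satisfies*
$$p_0=\eta\gamma+O(\eta^2)\gamma,\qquad p_{\pm1}=\tfrac{1-\eta}2\gamma+O(\eta^2)\gamma,\qquad p_1-p_{-1}=O(\mu/\sigma)\gamma.\tag{A.4}$$

*Proof.* Let $q=q_0(\cdot-a)$ and $G(z)=\int_0^a(a-u)\gamma(z-u)\,du$, so that $G''=\gamma(\cdot-a)-\gamma+a\gamma'$. Define
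$$R=r\gamma-G+m_0G'+\ell_0\big(\gamma-\gamma(\cdot-a)\big),$$
$$F=\tfrac12(m_1-m_{-1})\gamma-\tfrac12(\ell_1-\ell_{-1})\gamma'.$$
By (A.2), $q_{\pm1}=q+R''\mp F'$. By (A.3), $R=r\gamma+O(\eta^2r)\gamma$ and $F/\sigma=O(\eta^2)\gamma$. Set
$$f_{\pm1}=\frac12\Big(\frac R{\sigma^2}\pm\frac F\sigma\Big),\qquad p_{\pm1}=f_{\pm1}-\sigma^2f_{\pm1}'',\qquad p_0=q-p_1-p_{-1}.$$
These functions satisfy (A.4), so they are positive for small $\eta$. Their sum is $q$, which gives the law of $Y_0$. By (A.1), the density of $Y_{\pm1}$ is
$$p_0+(f_1\mp\sigma f_1')+(f_{-1}\pm\sigma f_{-1}')=q+R''\mp F'=q_{\pm1}.\qquad∎$$

### A.2. The induction

Put $\eta=1/L$ and $s_k=\delta^{2^{-k}}$, so that $s_{k+1}^2=s_k$. We write $X\lesssim Y$ when $|X|\le L^CY$ for all small $\delta$, with a deterministic exponent $C$. Every positive power of $s_k$ tends to zero faster than any power of $1/L$.

We construct variables $(Z_k,S_k,\tau_k)$, and let $\mathcal F_k$ be generated by those of index at most $k$. Here $S_k\in\{-1,0,1\}$, and $\tau_k$ is standard exponential and independent of $(\mathcal F_{k-1},Z_k,S_k)$. The labels at times $\pm1$ are
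$$\xi^k_{\pm1}=Z_k\pm\sigma_kS_k\tau_k,$$
where $\sigma_k\geq0$ is $\mathcal F_{k-1}$-measurable. Given $\mathcal F_{k-1}$, the label $\xi_0^k$ is a bijective function of $Z_k$. Introduce the $\mathcal F_{k-1}$-measurable event
$$B_k=\Big\{\max\big(\chi_k(\xi_{-1}),\chi_k(\xi_1)\big)\ge\delta\Big\}\cap\big\{\tau_1,\dots,\tau_{k-1}\le L^2\big\}.$$
We maintain the following properties.

- **(a)** For each $i$, the vector $(\xi_i^1,\dots,\xi_i^k)$ has law $\gamma^{\otimes k}$.
- **(b)** We have $\|\Delta X^k\|\le C\delta$, and $\sigma_k\lesssim s_k$ everywhere.
- **(c)** On $B_k$ we have $\sigma_k\gtrsim s_k$. Moreover, $\sigma_k$ and the law of $(Z_k,S_k)$ given $\mathcal F_{k-1}$ come from Lemma 7, with $\mu\lesssim s_k^2$.

For $k=1$, apply Lemma 7 with $r=\delta$, $\ell_0=-\delta$ and all other parameters zero. Then $\xi^1_{\pm1}$ have density $\gamma$, and $Z_1$ has density $\gamma-\delta\gamma''$. Let $\xi_0^1$ be the image of $Z_1$ under the increasing transport to $\gamma$. The two distribution functions differ by $\delta\gamma'=O(\delta)\gamma$, so $|\xi_0^1-Z_1|\le C\delta$ by (4.1). Thus (a)–(c) hold.

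Suppose that levels $1,\dots,k$ are built, with $k<d$. Outside $B_k$, take $\sigma_{k+1}=S_{k+1}=0$, and let the three new labels equal one independent variable $Z_{k+1}$ of density $\gamma$.

In Steps 1–4 we work on $B_k$, conditionally on $\mathcal F_{k-1}$. We drop the index $k$ from $Z,S,\tau,\sigma$, write $p_S$ for the density of $(Z,S)$, and put $q=p_{-1}+p_0+p_1\asymp\gamma$. We will define the parameters $a,m_i,\ell_i,r$ of the next level as functions of $(Z,S,\tau)$.

**Step 1. The second difference.** To obtain $\Delta X^{k+1}=0$, we need $\Delta\xi^{k+1}=2\alpha$, where
$$\alpha=\tfrac12\big(v_{k+1}(\xi_{-1})-v_{k+1}(\xi_1)\big)=u\sin Z\,\sin(\sigma S\tau)-\tilde u\cos Z\,\cos(\sigma S\tau)$$
and
$$u=\tfrac\lambda2\big(\chi_k(\xi_1)+\chi_k(\xi_{-1})\big)\in(0,1],\qquad\tilde u=\tfrac\lambda2\big(\chi_k(\xi_1)-\chi_k(\xi_{-1})\big).$$

We claim that $\tilde u\lesssim u\sigma^2$. For $k=1$ we have $\tilde u=0$. For $k>1$, the first $k-1$ coordinates of $\xi_1$ and $\xi_{-1}$ differ by $\lesssim s_{k-1}$. The Lipschitz function $g_{k-1}$ is at least $1/L$ at one of these two points, hence at least $1/(2L)$ at both. The two values of $\log\chi_k=-1/g_{k-1}$ then differ by $\lesssim s_{k-1}\lesssim\sigma^2$, which proves the claim.

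Set
$$a=\mathbb E[\alpha\mid Z,S,\min(\tau,L^2)].$$
Then $a=\alpha$ when $\tau<L^2$. Since $\mathbb E[\tau\mid\tau\geq L^2]=L^2+1$, we always have $a\lesssim u\sigma$. The conditional means $\bar a_S(z)=\mathbb E[a\mid Z=z,S]$ are
$$\bar a_0=-\tilde u\cos z,\qquad\bar a_{\pm1}=\frac{\pm u\sigma\sin z-\tilde u\cos z}{1+\sigma^2}.$$

Let $\nu=\sum_Sp_S\bar a_S$. By (A.4) and (c), both $\nu$ and $\nu'$ are $\lesssim u\sigma^2\gamma$. The conditional densities of $\xi^k_{\pm1}$ are combinations of $\gamma,\gamma',\gamma''$, so (4.1) gives the key cancellation
$$\int\nu=\mathbb E\alpha=0.$$
Hence $\Theta(z)=\int_{-\infty}^z\nu=-\int_z^\infty\nu$, and the exponential tails of $\gamma$ give
$$\Theta,\ \Theta',\ \Theta''\lesssim u\sigma^2\gamma.\tag{A.5}$$

**Step 2. The coefficients $m_i$.** For a function $f$, define the random variables
$$I[f]=\mathbf 1_{S=0}\frac{f(Z)}{p_0(Z)},\qquad J[f]=S\,\frac{(f-\sigma^2f'')(Z)}{2p_S(Z)}.$$
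By (A.4), $|I[f]|\le CL\,|f|/\gamma$ and $|J[f]|\le C|f-\sigma^2f''|/\gamma$, with the right sides evaluated at $Z$. By (A.1), every bounded function $\psi$ satisfies
$$\begin{aligned}
\mathbb E\,I[f]\psi(Z)&=\int f\psi,&\qquad\mathbb E\,I[f]\psi(\xi^k_{\pm1})&=\int f\psi,\\
\mathbb E\,J[f]\psi(Z)&=0,&\mathbb E\,J[f]\psi(\xi^k_{\pm1})&=\mp\sigma\int f'\psi.
\end{aligned}\tag{A.6}$$

Let $b(z)=-\eta^3u\,\gamma(z)\sin z$, and put
$$M=I[\Theta']+J[b],\qquad D=\sigma^{-1}J[\Theta]+\sigma I[b'],$$
$$m_{\pm1}=M\pm D,\qquad m_0=M-a.$$
Then $\Delta m=2a$. By (A.6) and $\Theta'=\nu$, we have $\mathbb E[m_i\mid\xi_i^k]=0$ for each $i$. By (A.5), $D\lesssim u\sigma$ and $|m_i|\le C\eta^3$. Moreover,
$$q(z)\,\mathbb E[m_0a\mid Z=z]=\Theta'\bar a_0+(b-\sigma^2b'')\frac{u\sigma\sin z}{1+\sigma^2}-q(z)\,\mathbb E[a^2\mid Z=z].$$
We can therefore fix $C_0$ such that, for small $\delta$,
$$\begin{gathered}
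a^2+D^2\le L^{C_0}u^2\sigma^2,\\
\Big|\frac{q(z)}{\gamma(z)}\,\mathbb E[m_0a\mid Z=z]+\eta^3u^2\sigma\sin^2z\Big|\le L^{C_0}u^2\sigma^2.
\end{gathered}\tag{A.7}$$

**Step 3. The coefficients $\ell_i$ and $r$.** The term of order $\sigma$ in (A.7) will provide the square root, but it vanishes at the zeros of $\sin z$. We add a correction that keeps $r$ positive there. Let $P=C_0+5$ and
$$\Xi(z)=L^Pu^2\sigma^2\gamma(z)\sin z\cos z.$$
Define
$$r=\frac{\Xi'(Z)}{q(Z)}-\mathbb E[m_0a\mid Z],$$
$$\ell_{\pm1}=I[\Xi']\pm\sigma^{-1}J[\Xi],\qquad\ell_0=I[\Xi']-m_0a-r.$$
Then (A.2) holds, and (A.6) gives $\mathbb E[\ell_i\mid\xi_i^k]=0$ for each $i$.

The bounded function $(\gamma\sin z\cos z)'/\gamma$ satisfies
$$\frac{(\gamma\sin z\cos z)'}\gamma\ge1-2\sin^2z-C|\sin z|\ge\frac12-C'\sin^2z.$$
Together with (A.7) and $L^P\sigma=o(\eta^3)$, this gives
$$r\asymp u^2\big(\eta^3\sigma\sin^2Z+L^P\sigma^2\big).\tag{A.8}$$

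**Step 4. The hypotheses of Lemma 7.** The quantities $a,r,\ell_i$ are $\lesssim\sigma$, and $|m_i|\le C\eta^3$. All have modulus at most $\eta^2$ for small $\delta$.

By (A.7) and (A.8), we have $a^2+D^2\le C\eta^5r$ and $|I[\Xi']|\le CLr$. Hence
$$|\ell_0a|\le CLr|a|+a^2=o(\eta^2)\,r.$$
Finally,
$$|\ell_1-\ell_{-1}|^2\le CL^{2P}u^4\sigma^2(\sin^2Z+\sigma^4)\lesssim\sigma r.$$
These estimates prove (A.3). They also show that the new parameter $\mu$ is $\lesssim\sigma\lesssim s_{k+1}^2$.

On $B_k$, we now draw level $k+1$ from Lemma 7, conditionally on $\mathcal F_k$, and set $\xi_i^{k+1}=Y_i$.

**Step 5. Closing the induction.** Extend $a,m_i,\ell_i$ by zero outside $B_k$. Given $\mathcal F_k$, the density of $\xi_i^{k+1}$ is $\gamma-m_i\gamma'+\ell_i\gamma''$. Both coefficients have mean zero given $(\mathcal F_{k-1},\xi_i^k)$. So $\xi_i^{k+1}$ has density $\gamma$ and is independent of $(\xi_i^1,\dots,\xi_i^k)$. This is (a).

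Next, $\Delta X^{k+1}=2(a-\alpha)$ is bounded. If $\tau_1,\dots,\tau_k<L^2$, it vanishes on $B_k$ and has modulus at most $2\delta$ outside $B_k$. The remaining event has probability at most $de^{-L^2}$. Also $\sigma_{k+1}^2\lesssim s_k$ by (A.8). This is (b).

On $B_{k+1}$, we have $\chi_k\sin^2x^k\ge1/L$ at $\xi_1$ or at $\xi_{-1}$. Thus $B_k$ holds and $u\ge\lambda/(2L)$. Since $\tau_k\le L^2$, we also have $\sin^2Z_k\ge1/(2L)$. Now (A.8) gives $\sigma_{k+1}^2\gtrsim s_k$, which completes (c).

### A.3. The entropy

Properties (a) and (b) give an admissible plan with $A\le C\delta$. Since $\xi_1$ has law $\rho_0$ and $\chi_k>0$ almost everywhere, $\mathbb P(B_k)\to1$. By (A.4), $\mathbb P(B_k\cap\{S_k\ne0\})\to1$ as well.

On this last event, the conditional density of $(\xi^k_{-1},\xi^k_1)$ given $(\mathcal F_{k-1},S_k)$ is at most $C/\sigma_k$. Each grid square then has conditional probability at most $C\delta^2/\sigma_k\lesssim\delta^{2-2^{-k}}$. The chain rule and the nonnegativity of discrete entropy give
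$$H([\xi_{-1}],[\xi_0],[\xi_1])\ge\sum_{k=1}^dH\big([\xi^k_{-1}],[\xi_1^k]\,\big|\,\mathcal F_{k-1},S_k\big)\ge\sum_{k=1}^d\big(2-2^{-k}-o(1)\big)L.$$
This proves Proposition 5. ∎

## Appendix B. The error on the curve of densities

We prove part 3 of Theorem 4, by showing that the fluctuations (4.5) are visible in moments taken at five times. We keep the notation $\lesssim$ and $s_k$ of Appendix A, with $\delta=\sqrt\varepsilon$, and put $s=s_d$. Let $(X_i)$ have law $\pi_\varepsilon$. Then $A\lesssim\delta\le s^8$, because $d\ge3$.

### B.1. Labels at intermediate times

Set
$$\bar X(t)=X_0+\tfrac t2(X_1-X_{-1}),\qquad\zeta(t)=\varphi_t^{-1}(\bar X(t)),$$
$$e=\delta+A+\max_{t=\pm1/2}W_2(\rho^\varepsilon(t),\rho(t)).$$
The cubic interpolant is within $C|\Delta X|$ of $\bar X$ on $[-1,1]$. Hence $\|\zeta(\pm1)-\xi_{\pm1}\|\le CA$. At the five times $0,\pm\frac12,\pm1$, the law of $\zeta(t)$ is within $Ce$ of $\rho_0$ in $W_2$.

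All moments of $\zeta(t)$ are bounded uniformly in $\varepsilon$. So, by Cauchy–Schwarz, the second and fourth moments of $\zeta^k$ at these five times are within $Ce$ of those of $\gamma$. A fourth difference is the integral of the fourth derivative against a fixed nonnegative, nonzero kernel $B$, the cubic B-spline. Therefore
$$\Big|\,\mathbb E\int_{-1}^1B(t)\,\frac{d^4}{dt^4}\big(\zeta^k(t)\big)^p\,dt\,\Big|\le Ce\qquad(p=2,4).\tag{B.1}$$

Let $U_k=\sum_{j\le k}\sup_{|t|\le1}|(\zeta^j)'(t)|$, with $U_k=0$ for $k\le0$, and let $T_k=U_{k-1}^2+U_{k-2}$. With $f_k(t)=v_k(\zeta(t))$, we have $\zeta^k=\bar X^k-tf_k$ and $|f_k'|\le CU_{k-1}$. Thus $(\zeta^k)'$ has oscillation at most $CU_{k-1}$, and its average is $\frac12(\zeta^k(1)-\zeta^k(-1))$. By induction and Proposition 1,
$$\|U_k\|\lesssim s_k,\qquad U_k\le|(\zeta^k)'(t)|+CU_{k-1}\quad(|t|\le1).\tag{B.2}$$

Every random quantity below is bounded by a polynomial in $\max_i|X_i|$. By the exponential tails, the event $\max_i|X_i|>L^2$ contributes $O(\delta)$ to each expectation. It therefore suffices to prove pointwise bounds outside this event, where $\zeta\lesssim1$ and $U_d\lesssim1$.

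For $j\ge2$ we have $(\zeta^k)^{(j)}=-jf_k^{(j-1)}-tf_k^{(j)}$. All derivatives of $v$ are bounded, so the chain rule and induction on $k$ give
$$f_k''\lesssim T_k,\quad(\zeta^k)''\lesssim U_{k-1},\quad(\zeta^k)'''\lesssim T_k,\quad(\zeta^k)^{(4)}\lesssim U_{k-1}T_k+U_{k-3}\lesssim T_k.\tag{B.3}$$

### B.2. Two moment inequalities

For $y=\zeta^k$,
$$(y^4)^{(4)}=24y'^4+144yy'^2y''+36y^2y''^2+48y^2y'y'''+4y^3y^{(4)}.$$
By (B.2) and (B.3), for every $t$,
$$U_k^4\le\tfrac13(y^4)^{(4)}+L^C\big(U_k^2U_{k-1}+T_k\big).$$
Absorb $U_k^2U_{k-1}$ by Young's inequality, integrate against $B$, and use (B.1). This gives
$$\mathbb EU_k^4\lesssim e+\mathbb ET_k\lesssim e+s_k^4.\tag{B.4}$$

Now take $y=\zeta^d$ and $F=f_d(1)-f_d(-1)$. Since $y''=-2f_d'-tf_d''$, we have $F+y''(t)\lesssim T_d$ for every $t$. The identity $(y^2)^{(4)}=6y''^2+8y'y'''+2yy^{(4)}$ and (B.3) then give
$$F^2\le\tfrac13(y^2)^{(4)}+L^C\big(U_dU_{d-1}^2+U_dU_{d-2}+U_{d-3}\big).$$
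Hölder's inequality bounds $\mathbb E\,U_dU_{d-1}^2$ by $(\mathbb EU_d^4)^{1/4}(\mathbb EU_{d-1}^4)^{1/4}\|U_{d-1}\|$. Using (B.1), (B.2) and (B.4), we obtain
$$\mathbb EF^2\lesssim e+(e+s^4)^{1/4}(e+s^8)^{1/4}s^2+s^5.\tag{B.5}$$

On the other hand, (3.1) gives $w_d^2\le C(A+\|F\|)$. By (4.5) and $A\lesssim s^8$, it follows that $\mathbb EF^2\ge s^{4+o(1)}$.

Suppose that $e\le s^{4+\theta}$ along a sequence $\varepsilon\to0$, for some $\theta\in(0,1)$. Then (B.5) gives $\mathbb EF^2\lesssim s^{4+\theta/4}$, a contradiction. Hence $e\ge s^{4+o(1)}$. Since $\delta+A\lesssim s^8$,
$$\max_{t=\pm1/2}W_2(\rho^\varepsilon(t),\rho(t))\ge s^{4+o(1)}=\varepsilon^{2^{1-d}+o(1)}.\qquad∎$$
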